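\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rd}{R_{\mathrm{det}}}
\newcommand{\Rr}{R_{\mathrm{rand}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Sharp Speed Thresholds for Immediate-Dispatch Job Scheduling\\ with Cost Functions of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study preemptive online scheduling on unrelated machines when every job must be dispatched on arrival and cannot migrate. A job $j$ with flow time $F$ on machine $i$ costs $g_{ij}(F)$. We assume only that the costs are nonnegative, nondecreasing, and have growth exponent $K\ge1$, meaning that $g_{ij}(uF)\le u^Kg_{ij}(F)$ for $u\ge1$. For convex costs of curvature $K$, Etesami gave a $2K\theta$-speed $2\theta$-competitive algorithm for the fractional objective, where the second parameter $\theta$ can be exponential in $K$. We first give a deterministic $2K$-speed $6$-competitive algorithm for the integral objective, with no convexity assumption and no dependence on $\theta$. We then determine the speed that immediate-dispatch algorithms need as $K\to\infty$, when the number of machines is unrestricted. It is $K/\ln2+O(\log K)$ for deterministic algorithms and $(1+o(1))K$ for randomized algorithms against an oblivious adversary. Both thresholds are sharp: at any fixed factor above the threshold the optimal competitive ratio is $1+e^{-\Omega(K)}$, and at any fixed factor below it the ratio is $e^{\Omega(K)}$. We make no running-time claim for the randomized algorithm.
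\end{abstract}

\section{Introduction}
Many scheduling objectives charge each job a function of its flow time, the time between its release and its completion. Weighted flow time and its $k$th powers are the standard examples. In a system with heterogeneous users and servers, both the length of a job and the shape of its delay cost may depend on the job and on the machine. We consider the problem of minimizing the sum of such costs.

Our setting is online. The scheduler learns a job at its release and must immediately dispatch it to a machine, where it may be preempted but must remain until it completes. Even for linear costs, no bounded competitive ratio is possible without extra resources \cite{GK}. We therefore use speed augmentation \cite{KP} and compare the scheduler with an offline benchmark whose machines are $s$ times slower. If the costs are arbitrary, no constant $s$ gives a constant ratio, even on one machine \cite{IMP}. The required speed must thus depend on how fast the costs grow, and our goal is to find this dependence with its leading constant.

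Our approach is to bound each cost function by a constant plus a pure power, and to insert each job where it increases a potential the least. Treating the constant and the power separately gives ratios close to one. The randomized algorithm applies this rule to small copies of each job and selects one copy by online vector balancing. The difficulty is that a small rounding error can delay a job enough to expose it to an unbounded amount of later work. We pay for such cascades in advance, using a tree of pessimistic forecasts for every copy.

\subsection{Related Work}
On unrelated machines, weighted flow time admits a constant competitive ratio at speed $1+\epsilon$ \cite{CGKM}; see \cite{CIP} for a recent general framework. Its $\ell_k$-norm was treated in \cite{IM} and \cite{AGK}, the latter with ratio $O(k\epsilon^{-2-1/k})$ for the norm. Weighted multiples of one common cost function were studied in \cite{Ngu}. On a single machine, a common cost function needs only speed $2+\epsilon$ \cite{IMP}, and differentiable concave job-dependent costs need only speed $1+\epsilon$ \cite{ALN}.

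The closest work is that of Etesami \cite{Ete}, who considers job- and machine-dependent convex costs with the parameters
\[
K=1+\sup\frac{t\,g_{ij}''(t)}{g_{ij}'(t)},\qquad \theta=\sup\frac{g_{ij}(t+v)-g_{ij}(t)}{v\,g'_{ij}(t)},
\]
where $t$ is measured from the release time. His immediate-dispatch algorithm is $2K\theta$-speed $2\theta$-competitive for the fractional objective. This yields a $2K\theta(1+\epsilon)$-speed $\frac{2\theta(1+\epsilon)}{\epsilon}$-competitive algorithm for the integral objective. We use his operation of inserting a job into the current schedule and postponing everything behind it.

We also borrow from online load balancing, which has no release times. Summing the inequalities of a greedy rule goes back to \cite{AAG} and underlies the dual fitting in \cite{AGK,Ete}. A potential that weighs age and remaining waiting time differently appears in \cite{IM}. Our lower bounds adapt the tournament and nested-set instances of \cite{ANR,Car}, from which the constants $1/\ln2$ and $1$ originate. For squared loads, Borst and Kashaev \cite{BK} give the corresponding randomized lower bound, and they improve on independent rounding by correlating jobs within groups; see also \cite{HPYZ}. Our rounding combines the halving method of \cite{LSV} with the online vector balancing theorem of Kulkarni, Reis, and Rothvoss \cite{KRR}, which was recently made efficient in \cite{Ade}. That theorem is the only specialized result we use without proof. Discrepancy was applied to offline flow time in \cite{BRS}.

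\subsection{Organization and Contributions}
Let $\Rd(s,K)$ and $\Rr(s,K)$ be the optimal deterministic and randomized competitive ratios for the integral objective. They refer to immediate dispatch, speed $s$, growth exponent $K$, and arbitrarily many machines. Our main result is
\begin{equation}\label{eq:main}
\begin{aligned}
\Big(\frac{K}{s\ln2}\Big)^K&\le \Rd(s,K)\le 1+\Big(\frac{(1+o(1))K}{s\ln2}\Big)^K,\\
\Big(\frac{K}{s}\Big)^K&\le \Rr(s,K)\le 1+\Big(\frac{(1+o(1))K}{s}\Big)^K.
\end{aligned}
\end{equation}
The lower bounds hold for all $s,K\ge1$, and the upper bounds hold as $\min\{s,K\}\to\infty$.

Section \ref{sec:pre} states the model and proves a charging lemma shared by both algorithms. Section \ref{sec:det} gives the deterministic algorithm, with explicit bounds for every $K\ge1$. Section \ref{sec:rand} gives the randomized algorithm. Section \ref{sec:low} proves the lower bounds and transfers the thresholds to the fractional objective. It also shows that a deterministic ratio of $1+\delta$ takes speed $K/\ln2+\log_2(1/\delta)+O(\log K)$ when $2^{-\sqrt K}\le\delta\le1$. Section \ref{sec:con} concludes, and the Appendix proves the rounding lemma. Table \ref{tab} compares the results.

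\begin{table}[t]
\centering\small
\caption{Results for the integral objective on unrelated machines with immediate dispatch. In the last four rows, $\epsilon\in(0,1)$ is fixed and $K\to\infty$.}\label{tab}\medskip
\begin{tabular}{|l|l|c|c|}
\hline
Algorithm & Costs & Speed & Ratio\\\hline\hline
deterministic \cite{Ete} & convex, parameters $K,\theta$ & $2K\theta(1+\epsilon)$ & $2\theta(1+\epsilon)/\epsilon$\\\hline\hline
deterministic & growth exponent $K\ge1$ & $s\ge2K$ & $1+5(2K/s)^K$\\\hline
deterministic & growth exponent $K$ & $(1+\epsilon)K/\ln2$ & $1+e^{-\Omega(K)}$\\
every deterministic & $w_jF^K$ & $(1-\epsilon)K/\ln2$ & at least $e^{\epsilon K}$\\\hline
randomized & growth exponent $K$ & $(1+\epsilon)K$ & $1+e^{-\Omega(K)}$\\
every randomized & $w_jF^K$ & $(1-\epsilon)K$ & at least $e^{\epsilon K}$\\\hline
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminary Results}\label{sec:pre}
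There are $m\ge1$ machines of unit speed, each processing at most one job at a time. Finitely many jobs are presented one by one, in nondecreasing order of their release times $r_j$. Job $j$ reveals a length $v_{ij}\in(0,\infty]$ and a cost function $g_{ij}$ for every machine $i$. It must be dispatched to a machine $i(j)$ on which its length is finite before the next job is presented. If it completes at time $C_j$, its flow time is $F_j=C_j-r_j$. The objective is $\sum_jg_{i(j)j}(F_j)$. Following \cite{Ete}, we call this the \emph{generalized integral completion time problem on unrelated machines} (GICU).

\begin{definition}
An algorithm is $s$-speed $R$-competitive if, on every fixed instance, its expected cost is at most $R$ times the cost of any preemptive nonmigratory schedule on machines of speed $1/s$.
\end{definition}

\begin{definition}
A nondecreasing function $g:(0,\infty)\to[0,\infty)$ has \emph{growth exponent} $K\ge1$ if $g(ut)\le u^Kg(t)$ for all $u\ge1$ and $t>0$. A \emph{majorant} of $g$ is a pair $(c,w)\in\mathbb R_+^2$ such that $g(t)\le c+wt^K$ for all $t>0$.
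\end{definition}

Throughout, all costs have growth exponent $K$, and the algorithms know $K$ and $s\ge1$. A cost that vanishes at one point vanishes everywhere. A job with such a cost can be sent to the corresponding machine and run during idle time, so we assume that all costs are positive. The next lemma shows that our class contains that of \cite{Ete}, with the same $K$.

\begin{lemma}\label{lem:maj}
(a) If $g$ is nondecreasing and twice differentiable, $g(0)=0$, and $tg''(t)\le(K-1)g'(t)$, then $g$ has growth exponent $K$.
(b) If $g$ has growth exponent $K$ and $F>0$, then $(g(F),g(F)/F^K)$ is a majorant of $g$.
\end{lemma}
\emph{Proof:} In (a), $g'(t)/t^{K-1}$ is nonincreasing, so $g'(ut)\le u^{K-1}g'(t)$. Integrating gives the claim. In (b), $g(t)\le g(F)\max\{1,(t/F)^K\}$. \done

For the upper bounds, fix any benchmark schedule of speed $1/s$ and call its cost $\OPT$. Let $i^*(j)$, $v_j^*$, and $F_j^*$ be the machine, length, and flow time of $j$ in it. Note that $v_j^*\le F_j^*/s$. Let $(c_j^*,w_j^*)$ be the majorant of $g_{i^*(j)j}$ given by Lemma \ref{lem:maj}(b) at $F_j^*$. For a \emph{power cost} $wt^K$, use $(0,w)$ instead. Then
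\begin{equation}\label{eq:opt}
c^*:=\sum_jc_j^*\le\OPT,\qquad \sum_jw_j^*(F_j^*)^K=\OPT,
\end{equation}
and $c^*=0$ if all costs are power costs.

\subsection{Insertion Schedules and Markers}
Each machine follows a calendar of reserved intervals, which may have gaps. To \emph{insert} a job of length $v$ at time $t$ with \emph{offset} $y\ge0$, we postpone the part of the calendar after $t+y$ by $v$ and reserve $[t+y,t+y+v)$ for the job. A planned completion time increases by $v$ if it exceeds $t+y$, and is otherwise unchanged. We track such times with the following device.

A \emph{marker} on machine $i$ has an origin $r$, a weight $\omega\ge0$, and a length $X>0$. It is created at some time in $[r,r+X)$ and expires when the current time reaches $r+X$. A request for machine $i$ with offset $y$ at time $t$ \emph{hits} the marker if $t+y<r+X$. The length changes only through increases at hits. For a discount $b\in[0,1)$, the \emph{level} of the marker at time $t$ is
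\[
z=X-b(t-r).
\]
Its \emph{gain} $M$ is the initial value of $z^K$ plus the sum of all later jumps of $z^K$. Let $\bar X$ be its final length. The level decreases at rate $b$ between jumps and ends at $(1-b)\bar X$. Moreover, by convexity, a jump of $z^K$ is at most the corresponding jump of $X^K$. Hence, integrating over the life of the marker,
\begin{equation}\label{eq:gain}
M=(1-b)^K\bar X^K+Kb\int z^{K-1}dt,\qquad M\le\bar X^K.
\end{equation}

Both algorithms have parameters $\sigma,\eta>0$, from which we set
\begin{equation}\label{eq:par}
\lambda=\frac\sigma s,\qquad
(b,\chi)=\begin{cases}(0,\,1)&\text{if }\sigma\le s,\\ \big(\frac{\sigma}{\eta sK},\,1+\eta\big)&\text{if }\sigma>s.\end{cases}
\end{equation}
Our choices will ensure $b\le1/2$.

We will compare each decision with using the benchmark machine and the offset $\lambda F_j^*$. The next lemma bounds the total effect of these alternatives on one marker. We state it for a finite sequence of \emph{items}, which will be jobs or copies of jobs. Item $e$ is presented at time $r_e$, and the benchmark spends $u_e$ units of work on it, on one machine, within $[r_e,r_e+F_e^*]$.

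\begin{lemma}\label{lem:charge}
Fix a marker on machine $i$, and let $X_e,z_e$ be its length and level just before item $e$ is handled. Let $H$ be the set of items that are presented after its creation, have benchmark machine $i$, and satisfy $r_e+\lambda F_e^*<r+X_e$. Then $F_e^*/s<z_e/\sigma$ for all $e\in H$, and
\[
\sum_{e\in H}u_ez_e^{K-1}\le\frac{\chi}{\sigma}M.
\]
\end{lemma}
\emph{Proof:} The first claim follows from $\lambda F_e^*<X_e-(r_e-r)\le z_e$.

Suppose that $\lambda\le1$, so that $b=0$ and $M=\bar X^K$. Each $e\in H$ satisfies $r_e\ge r$ and
\[
r_e+F_e^*\le r+(r_e-r+\lambda F_e^*)/\lambda\le r+\bar X/\lambda.
\]
Since the benchmark has speed $1/s$, we get $\sum_{e\in H}u_e\le\bar X/\sigma$. The bound follows because $z_e\le\bar X$.

Now suppose that $\lambda>1$. Let $Q$ be the work that the benchmark still has to do on the items of $H$ presented so far. At any time $t$ in the life of the marker, each such item satisfies
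\[
r_e+F_e^*\le r_e+\frac{r+X-r_e}{\lambda}\le t+\frac{r+X-t}{\lambda}.
\]
Therefore $Q\le(r+X-t)/\sigma\le z/\sigma$, and $Q=0$ both at creation and at expiry. The product $Qz^{K-1}$ never jumps down, and it jumps up by at least $u_ez_e^{K-1}$ at each $e\in H$. Between jumps it decreases at a rate of at most
\[
\frac{z^{K-1}}s+(K-1)bQz^{K-2}\le\Big(\frac1s+\frac{Kb}\sigma\Big)z^{K-1}=\frac{1+\eta}{\sigma}Kb\,z^{K-1}.
\]
Integrating and using \eqref{eq:gain} completes the proof. \done

\section{A Deterministic Online Algorithm for the GICU Problem}\label{sec:det}
Algorithm \ref{alg:det} keeps one marker per job, whose length is the planned flow time of that job. A new job chooses its machine, its offset, and its majorant together. Let
\[
\nu=(1+1/\sigma)^K-1,\qquad \beta=\frac1{(1-\nu\chi)(1-b)^K},
\]
where the parameters will satisfy $\nu\chi<1$.

\begin{algorithm}[H]
\caption{Greedy Insertion with Majorants}\label{alg:det}
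When job $j$ is presented:
\begin{itemize}
\item Choose a machine $i$, an offset $y\ge0$, and a majorant $(c,w)$ of $g_{ij}$ that minimize
\begin{equation}\label{eq:greedy}
c+\beta w(y+v_{ij})^K+\beta\sum_{G}\omega_G\big[(z_G+v_{ij})^K-z_G^K\big],
\end{equation}
where $G$ ranges over the markers hit by the request $(i,y)$.
\item Insert $j$ on machine $i$ with offset $y$, and lengthen every hit marker by $v_{ij}$.
\item Create a marker on $i$ with origin $r_j$, weight $w$, and length $y+v_{ij}$.
\end{itemize}
\end{algorithm}

\noindent{\bf Time Complexity of Algorithm \ref{alg:det}:} It suffices to try $y=0$ and the offsets at which current markers end. With $n$ jobs, this leaves $O(m+n)$ pairs $(i,y)$ per arrival. For each pair, we minimize a linear function with positive coefficients over the majorants. These form a nonempty closed convex subset of $\mathbb R_+^2$, so the minimum is attained. Given an oracle for this two-variable problem, the algorithm uses polynomially many operations. For a power cost $wt^K$, the answer is $(0,w)$.

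\begin{theorem}\label{thm:det}
For costs of growth exponent $K\ge1$, Algorithm \ref{alg:det} with suitable parameters is $s$-speed $(1+\Lambda)$-competitive for GICU in each of the following cases:
\begin{enumerate}
\item[(a)] $s\ge2K$ and $\Lambda=5(2K/s)^K$;
\item[(b)] $s\ge K/\ln2+3$ and $\Lambda=(K+1)\big((K/\ln2+3)/s\big)^K$;
\item[(c)] $s$ and $K$ exceed an absolute constant, and $\Lambda=K\big((1+O(K^{-1}+s^{-1/2}))\frac{K}{s\ln2}\big)^K$.
\end{enumerate}
For power costs, the ratio is $\Lambda$ instead of $1+\Lambda$.
\end{theorem}
\emph{Proof:} Let $\alpha_j$ be the minimum in \eqref{eq:greedy}, let $(c_j,w_j)$ be the chosen majorant, and put $\Phi=\sum_G\omega_GM_G$. By the definition of the gain,
\[
\sum_j\alpha_j=\sum_jc_j+\beta\Phi.
\]
Job $j$ could have chosen $i^*(j)$, the offset $\lambda F_j^*$, and the majorant $(c_j^*,w_j^*)$. Its marker would then have had length at most $(\sigma+1)F_j^*/s$. Apply Lemma \ref{lem:charge} with the jobs as items. Any marker hit by this alternative has level $z>\sigma v_j^*$, so convexity gives
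\[
(z+v_j^*)^K-z^K\le\sigma\nu\,v_j^*z^{K-1}.
\]
By the same lemma, these terms sum to at most $\nu\chi M_G$ for each marker $G$. With \eqref{eq:opt}, we obtain
\[
\sum_j\alpha_j\le c^*+\beta\Big(\frac{\sigma+1}s\Big)^K\OPT+\beta\nu\chi\Phi.
\]
The flow time of a job is the final length of its marker. By \eqref{eq:gain}, the cost of the algorithm is at most $\sum_jc_j+(1-b)^{-K}\Phi=\sum_jc_j+\beta(1-\nu\chi)\Phi$. Consequently,
\begin{equation}\label{eq:det}
\mathrm{Cost(Alg)}\le c^*+\frac1{1-\nu\chi}\Big(\frac{\sigma+1}{(1-b)s}\Big)^K\OPT.
\end{equation}

It remains to choose the parameters. We use $1+\nu\le e^{K/\sigma}$ and $2^x\le1+x$ for $x\in[0,1]$. In cases (a) and (b) we will have $\sigma\le s$, so $b=0$ and $\chi=1$.

For (a), take $\sigma=2K$. The coefficient of $\OPT$ in \eqref{eq:det} is at most $\frac{\sqrt e}{2-\sqrt e}(2K/s)^K\le5(2K/s)^K$.

For (b), take $\sigma=(K+1)/\ln2$. Then $\nu\le K/(K+1)$ and $\sigma+1\le K/\ln2+3$.

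For (c), take $\eta=K^{-1}+s^{-1/2}$ and $\sigma=K/((1-2\eta)\ln2)$. Then $\nu\le1-2\eta$, so $1-\nu\chi\ge\eta\ge1/K$, while $b=O(s^{-1/2})$. \done

\begin{example}
Convex costs have $\theta\ge1$. At speed $2K(1+\epsilon)$, part (a) gives a ratio of at most $1+\frac5{1+\epsilon}<\frac{2(1+\epsilon)}\epsilon$. Thus it improves the integral guarantee of \cite{Ete} for every $K$, $\theta$, and $\epsilon$. For $g(t)=t^K$, taking $v=t$ shows that $\theta\ge(2^K-1)/K$. The earlier guarantee then requires speed at least $2^{K+1}-2$.
\end{example}

\section{A Randomized Online Algorithm for the GICU Problem}\label{sec:rand}
The constant $1/\ln2$ comes from the condition $e^{K/\sigma}-1<1$, which reflects that a whole job is inserted at once. For divisible jobs, the condition would be $K/\sigma<1$. We now show that randomization achieves this smaller threshold without dividing any job.

In this section, $K$ and $s$ exceed a sufficiently large absolute constant. Let $N$ be the power of two in $[K,2K)$, and set
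\[
\eta=K^{-1/7}+s^{-1/2},\quad \rho=1+4\eta,\quad \gamma=(1+\eta)\rho,\quad \sigma=\frac{\gamma K}{1-4\eta},\quad \beta=\frac1{\eta(1-b)^K}.
\]
The values $\lambda$, $b$, and $\chi$ are given by \eqref{eq:par}. In particular, $b=O(s^{-1/2})$.

\subsection{Algorithm Design}
Each job $j$ generates $N$ \emph{copies}, which a deterministic virtual process handles in sequence. Copy $e$ has release time $r_e=r_j$. It chooses a machine $i$, an offset $y_e\ge Kv_e$ where $v_e=v_{ij}$, and a majorant $(c_e,w_e)$ of $g_{ij}$. Its \emph{mass} is $v_e/N$. The real job follows the choices of one randomly \emph{selected} copy.

\smallskip\noindent{\bf Trees of markers.} Copy $e$ owns a tree of markers on its machine, all with origin $r_e$. The root has weight $w_e$ and initial length $\rho(y_e+v_e)$. A marker hit by a later copy $f$ is lengthened by $\gamma v_f/N$.

The copies presented after the creation of a marker are divided into consecutive \emph{phases} of that marker. A phase that begins when the length is $\rho T$ has \emph{scale} $T$. It ends with the first copy that brings the length to at least $(1+\eta)\rho T$, and the next phase then begins. The last phase never ends. At the beginning of every phase, including the first, the marker creates a child with twice its current length and $8^{-K}$ times its weight. Children follow the same rules, so each new marker starts an infinite chain. A child is the forecast that we use if rounding fails during the phase that created it.

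\smallskip\noindent{\bf Blocks.} For a copy $e$, let $a$ be the integer power of two with $a\le y_e<2a$. The \emph{class} of $e$ consists of its machine, the number $a$, and the \emph{cell} $[h\eta a,(h+1)\eta a)$, $h\in\mathbb Z$, that contains $r_e+y_e$. We divide each class, in order of presentation, into consecutive \emph{blocks}. A block is closed as soon as its mass reaches $\xi a$, where $\xi=\eta^3/128$. Write $a_B$ for the value of $a$ in block $B$, and $\mu(B)$ for its final mass. Each copy has mass at most $2a/K^2\le\xi a$, so
\begin{equation}\label{eq:block}
\mu(B)\le2\xi a_B.
\end{equation}
Let $D_B$ be the total length of the selected copies in $B$, minus $\mu(B)$. For a random variable $Y$, let $\|Y\|_{\psi_2}=\inf\{t>0:\E e^{Y^2/t^2}\le2\}$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:select}
There is an online rule that selects one copy of each job, such that every copy is selected with probability $1/N$, and for all fixed real numbers $\zeta_B$,
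\[
\Big\|\sum_B\zeta_BD_B\Big\|_{\psi_2}\le\frac{20\log_2N}{K}\Big(\sum_B\zeta_B^2a_B^2\Big)^{1/2}.
\]
\end{lemma}

\begin{algorithm}[H]
\caption{Randomized Insertion}\label{alg:rand}
When job $j$ is presented:
\begin{itemize}
\item For each of its copies $e$ in turn, choose a machine $i$, an offset $y\ge Kv_{ij}$, and a majorant $(c,w)$ of $g_{ij}$ so that
\[
\alpha_e=\frac cN+\beta w\rho^K(y+v_{ij})^K+\beta\sum_{G\text{ hit by }(i,y)}\omega_G\Big[\Big(z_G+\frac{\gamma v_{ij}}N\Big)^K-z_G^K\Big]
\]
exceeds its infimum by at most $\beta s^{-K}\min_{i':v_{i'j}<\infty}g_{i'j}(v_{i'j})$. Update the markers and blocks, and create the tree of $e$.
\item Select a copy $e$ of $j$ by the rule of Lemma \ref{lem:select}.
\item Insert $j$ into the real calendar of the machine chosen by $e$, with offset $y_e$.
\end{itemize}
\end{algorithm}

The series in $\alpha_e$ converges. Indeed, handling a copy at most doubles each length, and along each new chain the values $\omega X^K$ decrease geometrically. By induction, $\sum_G\omega_GX_G^K$ is finite after every copy. Note also that the markers, phases, and blocks do not depend on the random selections.

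\subsection{Analysis}
We first bound the cost of the virtual process.

\begin{lemma}\label{lem:virtual}
We have
\[
\sum_e\frac{c_e}N+\sum_G\omega_G\bar X_G^K\le c^*+\frac{2N}\eta\Big(\frac{\rho(\sigma+1)}{(1-b)s}\Big)^K\OPT.
\]
\end{lemma}
\emph{Proof:} Let $\Phi=\sum_G\omega_GM_G$, which is finite by \eqref{eq:gain}. Consecutive phase scales of a marker differ by a factor of at least $1+\eta$. Hence the initial values of $\omega z^K$ over the children of $G$ sum to at most
\[
8^{-K}\omega_G(2\bar X_G)^K\sum_{h\ge0}(1+\eta)^{-Kh}\le2\cdot4^{-K}\omega_G\bar X_G^K\le\eta\,\omega_GM_G,
\]
where we used $M_G\ge2^{-K}\bar X_G^K$. Every other part of $\Phi$ is counted in some $\alpha_e$. Thus
\[
\sum_e\alpha_e\ge\sum_e\frac{c_e}N+(1-\eta)\beta\Phi.
\]

A copy $e$ of job $j$ could have chosen $i^*(j)$, the majorant $(c_j^*,w_j^*)$, and the offset $\lambda F_j^*\ge\sigma v_j^*\ge Kv_j^*$. Apply Lemma \ref{lem:charge} to the copies, with $u_e=v_j^*/N$ and $F_e^*=F_j^*$. If this alternative hits a marker of level $z$, then $\gamma u_e\le\gamma z/(\sigma N)\le z/K^2$, and so
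\[
(z+\gamma u_e)^K-z^K\le K\gamma\exp(1/K)\,u_ez^{K-1}.
\]
For each marker $G$, these terms sum to at most $(1-4\eta)\exp(1/K)\chi M_G\le(1-2\eta)M_G$. The permitted errors in the minimizations sum to at most $\beta Ns^{-K}\OPT$. Therefore
\[
\sum_e\alpha_e\le c^*+2\beta N\Big(\frac{\rho(\sigma+1)}s\Big)^K\OPT+(1-2\eta)\beta\Phi.
\]
The two bounds imply the lemma, because $\eta\beta\Phi=(1-b)^{-K}\Phi\ge\sum_G\omega_G\bar X_G^K$. \done

Next, consider a phase $P$ of scale $T$, belonging to a marker with origin $r$ on machine $i$. Let $V_P$ be the mass of the copies that hit the marker during $P$. A hit satisfies $Kv_f\le y_f<X$, so it adds at most $\gamma X/K^2\le\eta\rho T$ to the length. It follows that
\begin{equation}\label{eq:phase}
\eta T\le(1+\eta)V_P\le2\eta T\ \text{ if $P$ ends},\qquad V_P<\eta T\ \text{ otherwise}.
\end{equation}
If $P$ ends, the next phase has scale $T+(1+\eta)V_P$.

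Let $A_P$ be the set of copies $f$ in $P$ that choose machine $i$ and satisfy $r_f+y_f<r+(1+2\eta)T$. We call $P$ \emph{good} if the selected copies in $A_P$ have total length at most $V_P+\eta^2T/2$, and \emph{bad} otherwise. Bad phases need not be independent, but at separated scales they obey a product bound.

\begin{lemma}\label{lem:bad}
If phases $P_1,\dots,P_n$ have scales satisfying $T_{h+1}\ge2T_h$, then the probability that all of them are bad is at most $8^{-Kn}$.
\end{lemma}
\emph{Proof:} For a phase $P$ as above, let $\mathcal B_P$ be the set of blocks that meet $A_P$. We claim that
\begin{equation}\label{eq:cover}
\sum_{B\in\mathcal B_P}\mu(B)\le V_P+\frac{\eta^2T}4,\qquad \sum_{B\in\mathcal B_P}a_B^2=O(\eta^{-2}T^2).
\end{equation}
A copy in $A_P$ is released no earlier than $r$, so its offset is less than $2T$. Hence $a_B<2T$ for every $B\in\mathcal B_P$. Since the copies of $B$ share a cell, each $f\in B$ satisfies
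\[
r_f+y_f<r+(1+2\eta)T+\eta a_B<r+\rho T.
\]
Thus every copy of $B$ presented during $P$ hits the marker. The blocks of $\mathcal B_P$ that lie entirely within $P$ therefore have total mass at most $V_P$.

Any other block of $\mathcal B_P$ has copies on both sides of the beginning or the end of $P$. If that boundary occurs at time $t$, the cell of the block meets $[t+a_B,t+2a_B]$. For each value of $a_B$ there are at most $2/\eta$ such cells, and each class has at most one block crossing the boundary. The powers of two below $2T$ sum to at most $4T$. By \eqref{eq:block}, the crossing blocks have total mass at most $2\cdot(2/\eta)\cdot2\xi\cdot4T=\eta^2T/4$. This proves the first bound in \eqref{eq:cover}.

A closed block has $a_B^2\le2T\mu(B)/\xi$. By the first bound and \eqref{eq:phase}, the closed blocks contribute $O(\eta^{-2}T^2)$ to the second sum. Each class has at most one block that is never closed. For a given $a<2T$, only the $O(T/(\eta a))$ cells meeting $[r,r+2T]$ are relevant. These blocks contribute $\sum_{a<2T}O(Ta/\eta)=O(T^2/\eta)$, which proves \eqref{eq:cover}.

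By \eqref{eq:cover}, a bad phase has $\sum_{B\in\mathcal B_P}D_B>\eta^2T/4$. Put $\zeta_B=\sum_{h:B\in\mathcal B_{P_h}}1/T_h$. If all $n$ phases are bad, then $\sum_B\zeta_BD_B>n\eta^2/4$. On the other hand,
\[
\sum_B\zeta_B^2a_B^2\le2\sum_{h\le h'}\frac1{T_hT_{h'}}\sum_{B\in\mathcal B_{P_h}}a_B^2=O(\eta^{-2})\sum_{h\le h'}\frac{T_h}{T_{h'}}=O(n\eta^{-2}).
\]
Lemma \ref{lem:select} and Markov's inequality bound the probability by $2\exp(-\Omega(n\eta^6K^2/\log^2K))$. Since $\eta^6K^2\ge K^{8/7}$, this is at most $8^{-Kn}$ for large $K$. \done

For any copy $e$, define a random quantity $Z_e$ that starts at $y_e+v_e$ when $e$ is handled. It increases by $v_f$ at each later selected copy $f$ on the same machine with $r_f+y_f<r_e+Z_e$. If $e$ is selected, the final value $\bar Z_e$ is exactly the flow time of its job.

\begin{lemma}\label{lem:tree}
For every copy $e$, we have $w_e\E[\bar Z_e^K]\le\sum_G\omega_G\bar X_G^K$, where $G$ ranges over the tree of $e$.
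\end{lemma}
\emph{Proof:} Fix the selections. We walk through phases of the tree, starting with the first phase of the root. If the current phase is bad, we move to the first phase of the child created at its beginning. If it is good and ends, we move to the next phase of the same marker. Otherwise we stop. Each move multiplies the scale by at least $1+\eta$. Since there are finitely many copies, a phase of sufficiently large scale is good and never ends. Hence the walk stops.

We show that $Z_e\le T$ at the beginning of every visited phase of scale $T$. This holds initially. It is preserved by a move to a child, whose first phase begins at the same moment and has scale $2T$. Now let $P$ be a good visited phase. By \eqref{eq:phase}, the selected length in $A_P$ is at most $2\eta T$, and if $P$ ends it is also at most $(1+\eta)V_P$. By induction over the copies of $P$, the value $Z_e$ stays at most $(1+2\eta)T$, and only copies of $A_P$ increase it. If $P$ ends, then $Z_e\le T+(1+\eta)V_P$ at its end, as required.

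The same argument shows that if the walk stops at marker $G$ in a phase of scale $T$, then $\bar Z_e\le(1+2\eta)T\le\bar X_G$. Suppose that $G$ has depth $n$. To reach it, the walk must find that the $n$ phases which created the markers on the path to $G$ are all bad. These phases are fixed in advance, and their scales at least double successively. By Lemma \ref{lem:bad}, the walk stops at $G$ with probability at most $8^{-Kn}$. Since $\omega_G=8^{-Kn}w_e$, summing over $G$ proves the lemma. \done

\begin{theorem}\label{thm:rand}
Let $K$ and $s$ exceed a sufficiently large absolute constant. For costs of growth exponent $K$, Algorithm \ref{alg:rand} is $s$-speed $(1+\Lambda)$-competitive for GICU against an oblivious adversary, where
\[
\Lambda=\Big(\big(1+O(K^{-1/7}+s^{-1/2})\big)\frac Ks\Big)^K.
\]
For power costs, the ratio is $\Lambda$ instead of $1+\Lambda$.
\end{theorem}
\emph{Proof:} If copy $e$ is selected, its job costs at most $c_e+w_e\bar Z_e^K$. Each copy is selected with probability $1/N$, so the expected cost is at most $\sum_ec_e/N+\sum_ew_e\E[\bar Z_e^K]$. Apply Lemmas \ref{lem:tree} and \ref{lem:virtual}, and then \eqref{eq:opt}. Each of $\rho$, $(\sigma+1)/K$, $1/(1-b)$, and $(2N/\eta)^{1/K}$ is $1+O(\eta)$. \done

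\section{Matching Lower Bounds for the GICU Problem}\label{sec:low}
In the following instances, a job has one length on a set of allowed machines and infinite length elsewhere, and all jobs are released at time $0$. The bounds are unaffected if we replace infinity by a sufficiently large number and separate the releases by gaps that tend to zero.

\begin{theorem}\label{thm:low}
For all $K,s\ge1$, the following hold for immediate-dispatch algorithms.
\begin{enumerate}
\item[(a)] $\Rd(s,K)\ge(K/(s\ln2))^K$, even for power costs.
\item[(b)] $\Rr(s,K)\ge(K/s)^K$, even for power costs.
\item[(c)] If $s\ge K/\ln2$, then $\Rd(s,K)\ge1+\dfrac{2^{-(s-K/\ln2)}}{24s\log_2(4K)}$.
\end{enumerate}
\end{theorem}
\emph{Proof:} In (a) and (b), a job of length $v$ has cost $vt^K$. Order the jobs on a machine by completion time. Each job completes no earlier than the total length of the jobs up to and including it. A machine of total load $L$ therefore pays at least
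\begin{equation}\label{eq:load}
\int_0^Lt^Kdt=\frac{L^{K+1}}{K+1}.
\end{equation}

(a) Put $q=2^{1/(K+1)}$ and $\Gamma=1/(q-1)$. We have $\Gamma\ge K+1$. The inequalities $1/x-1/2\le1/(e^x-1)\le1/x$ also give $K/\ln2\le\Gamma\le(K+1)/\ln2$.

Run a tournament on $2^n$ machines. In round $k=1,\dots,n$, pair the surviving machines and present one job of length $q^k$ for each pair, allowed only on that pair. The machine that receives the job survives. The benchmark runs the job alone on the other machine, so its total cost is $\sum_k2^{n-k}s^Kq^{k(K+1)}=n2^ns^K$.

For $k<n$, the $2^{n-k-1}$ machines eliminated in round $k+1$ have load $\Gamma q^{k+1}(1-q^{-k})$. By \eqref{eq:load}, the algorithm pays at least
\[
2^n\frac{\Gamma^{K+1}}{K+1}\sum_{k=0}^{n-1}(1-q^{-k})^{K+1}.
\]
Letting $n\to\infty$ gives a ratio of at least $\Gamma^{K+1}/((K+1)s^K)\ge(K/(s\ln2))^K$.

(b) Order the $m$ machines by a uniformly random permutation $\pi$, and let $p=K+1$. For $k=m,\dots,1$, present a job of length $k^{-1/p}$ allowed on the set $\{\pi(1),\dots,\pi(k)\}$. The benchmark runs it on $\pi(k)$ and pays $s^K\sum_k1/k$ in total.

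When this job is dispatched, the order within its allowed set is still uniform. For each $h\le k$, it therefore goes to $\pi(h)$ with probability $1/k$. The expected load of $\pi(h)$ is $\sum_{k=h}^mk^{-1-1/p}\ge p(h^{-1/p}-m^{-1/p})$. By \eqref{eq:load} and the inequalities of Jensen and Bernoulli, the expected cost is at least
\[
p^K\sum_{h=1}^m\frac1h\big(1-(h/m)^{1/p}\big)^p\ge p^K\Big(\sum_{h=1}^m\frac1h-p^2\Big).
\]
Some fixed permutation attains this bound. Letting $m\to\infty$ gives a ratio of at least $(p/s)^K$.

(c) Let $n_0=\lceil(K+1)\log_2(4K)\rceil$ and $h=\lceil s-K/\ln2\rceil+2$. Run the tournament of (a) for $n_0+h$ rounds, now with lengths $v_k=\min\{1,q^{k-n_0}\}$ and costs $v_k\max\{sv_k,t\}^K$. The benchmark pays the least possible cost for every job, and its total is at most $(n_0+1)2^hs^K$.

Since $\Gamma+1\le4K\le q^{n_0}$, the last surviving machine has load
\[
h+(\Gamma+1)(1-q^{-n_0})\ge h+\Gamma\ge s+2.
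\]
The jobs that complete on it after time $s+1$ have total length at least $1$. The algorithm thus pays at least $(s+1)^K-s^K\ge Ks^{K-1}$ more than the benchmark. The claim follows from $n_0+1\le3K\log_2(4K)$ and $2^h\le8\cdot2^{s-K/\ln2}$. \done

Theorems \ref{thm:det}--\ref{thm:low} prove \eqref{eq:main}, and with it the last four rows of Table \ref{tab}. They also determine the extra speed that a deterministic algorithm needs for a prescribed accuracy.

\begin{corollary}
For $K\ge2$ and $2^{-\sqrt K}\le\delta\le1$, the infimum of the speeds $s$ with $\Rd(s,K)\le1+\delta$ is
\[
\frac K{\ln2}+\log_2\frac1\delta+O(\log K).
\]
\end{corollary}
\emph{Proof:} By Theorem \ref{thm:det}(b), the speed $(K/\ln2+3)((K+1)/\delta)^{1/K}$ suffices. In the stated range, this equals $K/\ln2+\log_2((K+1)/\delta)+O(1)$. Conversely, suppose that $\Rd(s,K)\le1+\delta$, where we may assume $s=O(K)$. Theorem \ref{thm:low}(a) gives $s+2\ge K/\ln2$. Since $\Rd$ is nonincreasing in the speed, Theorem \ref{thm:low}(c) at speed $s+2$ gives the lower bound. \done

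Finally, consider the fractional problem GFCU of \cite{Ete}. There, job $j$ pays the average of $g_{i(j)j}(t-r_j)$ over the times $t$ at which it is processed.

\begin{corollary}
For costs of growth exponent $K\ge1$, GFCU has a deterministic $4K$-speed $12$-competitive algorithm with immediate dispatch. Moreover, fix $\epsilon\in(0,1)$, and let $\kappa=1/\ln2$ for deterministic algorithms and $\kappa=1$ for randomized ones. For sufficiently large $K$, the optimal immediate-dispatch ratio for GFCU is $O(1/\epsilon)$ at speed $(1+\epsilon)\kappa K$ and at least $e^{\epsilon K}$ at speed $(1-\epsilon)\kappa K$.
\end{corollary}
\emph{Proof:} We apply the standard conversion \cite{CGKM,Ete} to the benchmark. Take a schedule of speed $1/((1+\tau)s)$ and run it in the same time slots at speed $1/s$. Each job now completes when the slower schedule still has a fraction $\tau/(1+\tau)$ of it left. The new integral cost is therefore at most $(1+\tau)/\tau$ times the old fractional cost. Fractional cost never exceeds integral cost. Hence an $s$-speed $R$-competitive algorithm for GICU is $(1+\tau)s$-speed $\frac{1+\tau}\tau R$-competitive for GFCU.

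For the first claim, use Theorem \ref{thm:det}(a) with $s=2K$ and $\tau=1$. For the second upper bound, use \eqref{eq:main} with $\tau=\epsilon/3$ and $s=(1+\tau)\kappa K$. The lower bounds in Theorem \ref{thm:low}(a) and (b) carry over, because \eqref{eq:load} also bounds the fractional cost. \done

\section{Conclusions and Future Directions}\label{sec:con}
For immediate dispatch on arbitrarily many unrelated machines, the growth exponent $K$ alone determines the speed needed for a constant competitive ratio. The threshold is asymptotically $K/\ln2$ for deterministic algorithms and $K$ for randomized ones. Above it by any fixed factor, the online cost exceeds the benchmark cost by at most an exponentially small fraction.

Our lower bounds use immediate dispatch and many machines, and they make no claim about other models. We have not tried to optimize the error term $K^{-1/7}$ in Theorem \ref{thm:rand}, and finding the second-order term of the randomized threshold is a natural next step. Another is an efficient implementation of Algorithm \ref{alg:rand}, for which one would need to truncate the trees of markers and use an efficient balancing rule such as \cite{Ade}.

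\section*{Appendix: Selecting One Copy of Each Job}
We use the following result \cite[Theorem 1]{KRR}.

\begin{theorem}[Kulkarni, Reis, and Rothvoss]\label{thm:krr}
There is a randomized online algorithm that, given any obliviously chosen sequence of vectors in the Euclidean unit ball of $\mathbb R^d$, assigns a sign to each vector on arrival so that every signed prefix sum $S$ satisfies $\|\langle S,x\rangle\|_{\psi_2}\le10\|x\|_2$ for all $x\in\mathbb R^d$.
\end{theorem}

We need this for finitely supported vectors when neither the dimension nor the number of vectors is known in advance. This version follows by compactness. An online algorithm is a family of distributions on signs, one for each finite input sequence, that is consistent under truncation. Such families lie in a compact product of simplices. Consistency and the inequalities $\E\exp(\langle S,x\rangle^2/100)\le2$ for unit vectors $x$ are closed conditions. Any finitely many of them involve bounded length and dimension, so they can be met by Theorem \ref{thm:krr}. Hence all of them can be met at once. By multiplying all signs by one independent fair sign, we may also assume that each sign is uniformly distributed.

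\medskip\noindent{\bf\emph{Proof of Lemma \ref{lem:select}:}} Use one coordinate per block. For a copy $e$ in block $B$, let $\phi_e$ be the vector with entry $Kv_e/(2a_B)$ in coordinate $B$ and zeros elsewhere. Since $Kv_e\le y_e<2a_B$, it has norm at most $1$. For a set $L$ of copies, let $\phi(L)$ be the average of their vectors.

Run $\log_2N$ independent instances of the balancing algorithm. For each job, start with all $N$ copies as candidates. In round $h=1,\dots,\log_2N$, split the candidates into their first half $L$ and second half $L'$. Give the vector $(\phi(L)-\phi(L'))/2$ to instance $h$. Keep $L$ if the sign is positive and $L'$ otherwise. The last remaining candidate is selected.

The input of instance $h$ depends only on the instances before it. Conditioned on their randomness, this input is a fixed sequence in the unit ball. Each half is therefore kept with conditional probability $1/2$, so each copy is selected with probability $1/N$. Also, the final signed sum $S_h$ of instance $h$ satisfies the bound of Theorem \ref{thm:krr} conditionally, and hence unconditionally.

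In each round, the average vector of the candidates changes by exactly the signed vector. Summing over rounds and jobs shows that coordinate $B$ of $\sum_hS_h$ equals $KD_B/(2a_B)$. Thus $\sum_B\zeta_BD_B=\sum_h\langle S_h,x\rangle$ for $x_B=2a_B\zeta_B/K$. The triangle inequality for $\|\cdot\|_{\psi_2}$ completes the proof. \done

\begin{thebibliography}{99}\small
\bibitem{Ete} S.~R. Etesami, ``An optimal control framework for online job scheduling with general cost functions,'' \emph{Operations Research}, 2022. arXiv:1906.02644.
\bibitem{GK} N.~Garg and A.~Kumar, ``Minimizing average flow-time: Upper and lower bounds,'' in \emph{FOCS}, 2007.
\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol.~47, 2000.
\bibitem{IMP} S.~Im, B.~Moseley, and K.~Pruhs, ``Online scheduling with general cost functions,'' \emph{SIAM J. Comput.}, vol.~43, 2014.
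\bibitem{CGKM} J.~S. Chadha, N.~Garg, A.~Kumar, and V.~Muralidhara, ``A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation,'' in \emph{STOC}, 2009.
\bibitem{CIP} Q.~Chen, S.~Im, and A.~Petety, ``Online scheduling via gradient descent for weighted flow time minimization,'' arXiv:2409.03020.
\bibitem{IM} S.~Im and B.~Moseley, ``An online scalable algorithm for minimizing $\ell_k$-norms of weighted flow time on unrelated machines,'' in \emph{SODA}, 2011.
\bibitem{AGK} S.~Anand, N.~Garg, and A.~Kumar, ``Resource augmentation for weighted flow-time explained by dual fitting,'' in \emph{SODA}, 2012.
\bibitem{Ngu} K.~T. Nguyen, ``Lagrangian duality in online scheduling with resource augmentation and speed scaling,'' in \emph{ESA}, 2013.
\bibitem{ALN} S.~Angelopoulos, G.~Lucarelli, and K.~T. Nguyen, ``Primal--dual and dual-fitting analysis of online scheduling algorithms for generalized flow-time problems,'' \emph{Algorithmica}, vol.~81, 2019.
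\bibitem{AAG} B.~Awerbuch, Y.~Azar, E.~F. Grove, M.-Y. Kao, P.~Krishnan, and J.~S. Vitter, ``Load balancing in the $L_p$ norm,'' in \emph{FOCS}, 1995.
\bibitem{ANR} Y.~Azar, J.~Naor, and R.~Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol.~18, 1995.
\bibitem{Car} I.~Caragiannis, ``Better bounds for online load balancing on unrelated machines,'' in \emph{SODA}, 2008.
\bibitem{BK} S.~Borst and D.~Kashaev, ``Improved online load balancing in the two-norm,'' in \emph{SODA}, 2027. arXiv:2511.03345.
\bibitem{HPYZ} Z.~Huang, K.~Patton, P.~Yang, and J.~Zhao, ``Online correlated exponential clocks,'' arXiv:2611.11133.
\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol.~7, 1986.
\bibitem{KRR} J.~Kulkarni, V.~Reis, and T.~Rothvoss, ``Optimal online discrepancy minimization,'' in \emph{STOC}, 2024. arXiv:2308.01406.
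\bibitem{Ade} I.~Aden-Ali, ``Optimal online discrepancy minimization in linear time,'' arXiv:2607.04388.
\bibitem{BRS} N.~Bansal, L.~Rohwedder, and O.~Svensson, ``Flow time scheduling and prefix Beck--Fiala,'' in \emph{STOC}, 2022.
\end{thebibliography}
\end{document}
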